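\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\GL}{\mathrm{GL}}

\title{Recovering Latent Tree Structures with Arbitrary and Unknown Numbers of Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of a latent tree can be recovered when nothing is known about the numbers of hidden states? We allow these numbers to differ from node to node and to exceed the numbers of observed states. For trivalent trees and almost all parameters we give the exact answer: an edge can be recovered if and only if the quartet model around it does not fill its space of $4$th order tensors. We also determine when two such models are equivalent. For trees of any degree, we show that the topology of every regular model is generically identifiable. The main tool is a quartet test that compares the \emph{column spaces} of unfoldings, since their ranks can point to the wrong tree. For trivalent trees, the test leads to a polynomial time algorithm that needs no bound on the numbers of states. When these numbers are bounded and the probability tables are randomly perturbed, polynomially many samples suffice.
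\end{abstract}

\section{Introduction}

A latent tree explains the dependence among many observed variables by a hierarchy of hidden ones. Outside phylogenetics, the numbers of hidden states are seldom known. There is also no reason for them to be equal, or to be smaller than the numbers of observed states. Search heuristics therefore let them vary from node to node \cite{Z04}. These heuristics have no recovery guarantees, and it has not been known which part of the tree the data determine.

Methods with guarantees restrict the hidden states. Determinant based distances need square invertible tables \cite{S94,C96,C11}. Spectral methods need a common rank $k$ \cite{A11,J21}, and the tensor rank tests of \cite{C24} need full rank tables and observed children for every hidden variable. Ishteva, Park and Song \cite{IPS} asked for a method that is agnostic to the number of hidden states. They observed that, for full rank tables and a common $k$ no larger than the number $n$ of observed states, the correct unfolding of a quartet tensor has the smallest rank. They relaxed the rank to the nuclear norm and proved consistency for weakly dependent hidden variables. With arbitrary numbers of states, however, the smallest rank can belong to a wrong unfolding for almost all parameters (\S\ref{sec:test}).

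Larger hidden spaces have been studied algebraically. For a common $k<n^2$ the tree is generically identifiable \cite{AR06}, and grouping leaves reaches larger $k$ in latent class models and mixtures \cite{AMR09,RS12}. Cohen \cite{C26} learns the tree of a tensor network state, or a coarsening of it, given a common rank bound and a gap at every wrong merge. Containments between tensor networks on different trees are studied in \cite{BBM15,GH26}. For arbitrary numbers of states, the dimension and the equations of a \emph{given} model reduce to those of stars \cite{ZK04,AR08,DK09}, and it is known that parsimonious models are regular \cite{Z04,Z17}. These results do not say when different trees give the same model.

We answer this question for all trivalent trees, the class considered in \cite{IPS}. Call an edge \emph{saturated} if the quartet model around it fills its tensor space. We show that a single estimator recovers all unsaturated edges, and that no estimator that avoids false edges recovers a saturated one (Theorem~\ref{th:limit}). Contracting the saturated edges gives a labelled tree that is a complete invariant of the model's variety (Theorem~\ref{th:equiv}). For regular models of any degree, the whole topology is identifiable.

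The idea is to cut the probability tensor along a split and glue it back with a new matrix. Along a true edge, this never leaves the model. If it can be done along two crossing splits, then the model places no constraint on how the four resulting parts interact. A first order version of this fact is a spectral quartet test. We use it to build trivalent trees in time polynomial in the numbers of variables and states (Theorem~\ref{th:alg}). We also prove a polynomial sample bound for randomly perturbed tables (Theorem~\ref{th:samples}).

\section{Latent Tree Graphical Models}\label{sec:model}

A \emph{model} $\M$ is a tree together with a number of states $k_v\ge2$ for each node $v$. The leaves $[d]=\{1,\dots,d\}$, $d\ge4$, are observed and the other nodes are hidden. The parameters are the distribution of a hidden root and the conditional probability tables (CPTs). Only the numbers of observed states are known. We write $K=\max_v k_v$.

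Hidden nodes with two neighbors are allowed, since they arise whenever leaves are summed out. We suppress them in the topology $\T$. For each edge $e$ of $\T$, we let $k_e$ be the least number of states on the corresponding path, ends included. The model is \emph{trivalent} if all hidden nodes of $\T$ have degree three. It is \emph{regular} if, before suppression, every hidden node $v$ satisfies
\[
k_v<\Big(\prod\nolimits_{u\sim v}k_u\Big)\Big/\max\nolimits_{u\sim v}k_u .
\]
This is the condition of \cite{Z04} in the strict form used in \cite{Z17}.

{\bf The variety of a model.} Put $E_A=\bigotimes_{i\in A}\mathbb C^{k_i}$. Let $V\subseteq E_{[d]}$ be the closure of the set of tensors
\begin{equation}\label{eq:param}
P(x_1,\dots,x_d)=\sum_{\text{hidden states}}\ \prod_{e=uv\in\T}M_e(x_u,x_v),\qquad \operatorname{rank}M_e\le k_e,
\end{equation}
with complex matrices $M_e$. It is an irreducible cone. Normalizing the matrices from the leaves to the root shows that multiples of the model's distributions are Zariski dense in $V$. So a property of \emph{generic} $P\in V$, meaning one that holds outside a proper closed subcone, holds for Lebesgue almost all parameters. Two models are \emph{equivalent} if they have the same variety. The \emph{restricted model} on $J\subseteq[d]$ lives on the subtree spanned by $J$. Its variety $V_J$ is the closure of the set of marginals $P_J$, $P\in V$.

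{\bf Splits and unfoldings.} A nonempty proper subset $A\subset[d]$ defines a split with sides $A$ and $A^c$. The split is nontrivial if both sides have at least two leaves. Splits $A$ and $C$ \emph{cross} if their four \emph{corners} $A\cap C$, $A\setminus C$, $C\setminus A$, $(A\cup C)^c$ are nonempty.

Unfold $P$ into a matrix whose rows are the states of $A$. Let $S_A(P)\subseteq E_A$ be its column space and $r_A(P)$ its rank. Let $r_A$ be the maximum of $r_A(P)$ on $V$, and let $V^\circ$ be the open set where all these maxima are attained. We have $r_A\ge2$, because all variables may be copies of one fair bit. If $C$ divides $A$ into two nonempty parts, we say that $A$ \emph{factors along} $C$ when $r_A=r_{A\cap C}\,r_{A\setminus C}$. On $V^\circ$ this means $S_A=S_{A\cap C}\otimes S_{A\setminus C}$.

{\bf Deficient and saturated edges.} The \emph{branches} of a connected set of hidden nodes are the leaf sets of the components left by its removal. Let $A$ be a side of an edge $e$, and let $u$ be the end of $e$ on that side. If $u$ is a leaf, put $\phi(A)=k_e$. Otherwise let $A_1,\dots,A_p$ be the branches of $u$ inside $A$, and put
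\begin{equation}\label{eq:flow}
\psi(A)=\prod\nolimits_i\phi(A_i),\qquad \phi(A)=\min\{k_e,\psi(A)\}.
\end{equation}
Then $r_A=\min\{\phi(A),\phi(A^c)\}$. An internal edge is \emph{deficient} if $k_e<\min\{\psi(A),\psi(A^c)\}$. In a regular model, all internal edges are deficient (see appendix \S\ref{app:prop} for both facts).

In a trivalent model, an internal edge $e=uv$ has branches $A_1,A_2$ at $u$ and $A_3,A_4$ at $v$. Put $a_i=\phi(A_i)$. The \emph{quartet model} of $e$ keeps $k_u,k_e,k_v$ and replaces each $A_i$ by one leaf with $a_i$ states. We call $e$ \emph{saturated} if the variety of this model contains all $a_1\times a_2\times a_3\times a_4$ tensors. Let $g(\cdot)$ be the rank of a generic complex tensor of a given format. If $a_1a_2\le a_3a_4$, then Lemma~\ref{le:eq} gives
\begin{equation}\label{eq:sat}
\boxed{\,e\text{ is saturated}\iff k_e\ge a_1a_2\ \text{ and }\ k_v\ge g(a_1a_2,a_3,a_4).\,}
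\end{equation}
A deficient edge is never saturated, but an edge can be neither. For example, let $a=(2,2,3,3)$ and $k_u=k_e=k_v=k$. Since $g(4,3,3)=5$, the edge is deficient for $k=3$, saturated for $k\ge5$, and neither for $k=4$.

Let $\T^\flat$ be $\T$ with its non-deficient internal edges contracted. For a trivalent model, let $\T^*$ be $\T$ with only its saturated edges contracted. For a regular model we set $\T^*=\T^\flat=\T$.

\section{Resolving Quartet Relations without Comparing Ranks}\label{sec:test}

Consider the quartet $\{\{1,2\},\{3,4\}\}$ with $2,3,2,3$ observed states and two hidden variables of $5$ states each. The correct unfolding has generic rank $5$, while the unfolding for $\{\{1,3\},\{2,4\}\}$ has only $4$ rows. The same ranks occur when all four leaves have $5$ states and are reached through hidden variables with $2,3,2,3$ states. So we need another way to recognize the correct grouping.

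\subsection{Linear Splits}

We call a split $A$ \emph{linear} if
\[
S_A(P)\otimes S_{A^c}(P)\subseteq V\quad\text{for all }P\in V .
\]
When $P$ is unfolded along $A$, this space consists of the matrices $PGP$ with $G$ arbitrary. So it is enough to check the condition on a dense subset of $V$.

Every edge of $\T$ is linear. Indeed, \eqref{eq:param} unfolds as $P=FM_eF'^\top$, and passing to $PGP$ only replaces $M_e$ by $M_eF'^\top GFM_e$, which has rank at most $k_e$.

\subsection{The Quartet Test}

Two crossing splits $A$ and $C$ make $P$ a $4$th order tensor whose modes are the corners. We say that $A$ \emph{refutes} $C$ at $P$ if
\begin{equation}\label{eq:refute}
S_C(P)\otimes S_{C^c}(P)\not\subseteq S_A(P)\otimes E_{A^c}+E_A\otimes S_{A^c}(P).
\end{equation}
The right side is the tangent space at $P$ to the matrices of rank $r_A(P)$. Thus $A$ refutes $C$ when regluing along $C$ raises the rank along $A$ to first order. Algorithm~\ref{alg:test} checks this with two singular value decompositions.

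\begin{algorithm}[ht]
\caption{Refutes$(A,C)$}\label{alg:test}
\begin{algorithmic}[1]
\STATE Compute the orthogonal projectors $\Pi_A,\Pi_{A^c},\Pi_C,\Pi_{C^c}$ onto the four column spaces.
\STATE Let $\beta=\big\|\big((I-\Pi_A)\otimes(I-\Pi_{A^c})\big)\,(\Pi_C\otimes\Pi_{C^c})\big\|_F$, each factor acting on its own modes.
\STATE Return true if $\beta>0$.
\end{algorithmic}
\end{algorithm}

The analysis rests on the following fact about $4$th order tensors. It is proved, with the other results of this section, in appendix \S\ref{app:test}.

\begin{lemma}\label{le:key}
Let $S\subseteq E_1\otimes E_2$ and $S'\subseteq E_3\otimes E_4$ be subspaces. Suppose that
\[
S_{13}(P)\otimes S_{24}(P)\subseteq S\otimes E_{34}+E_{12}\otimes S'
\]
for all $P$ in a Zariski dense subset of $S\otimes S'$. Then $S$ or $S'$ is a tensor product of two subspaces.
\end{lemma}

\begin{theorem}\label{th:test}
In any model, let $A$ and $C$ be crossing splits and let $P\in V$ be generic.
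\begin{itemize}
\item[(a)] If $C$ is linear, then $A$ does not refute $C$.
\item[(b)] If $A$ is linear and neither $A$ nor $A^c$ factors along $C$, then $A$ refutes $C$.
\end{itemize}
In particular, no edge of $\T$ is refuted, and a deficient edge refutes every split that crosses it.
\end{theorem}

The test also shows that two linear splits can cross only in one way.

\begin{lemma}\label{le:cross}
If two linear splits cross, with corners $C_1,\dots,C_4$, then $\bigotimes_iS_{C_i}(P)\subseteq V$ for all $P\in V^\circ$. Consequently, every split that is a union of corners is linear.
\end{lemma}

\section{Exact Recovery Conditions}\label{sec:cond}

Linearity and factoring are properties of $V$ alone. The next lemma therefore describes $\T^\flat$ and $\T^*$ without reference to the tree or its hidden states (see appendix \S\ref{app:cond} for the proofs in this section).

\begin{lemma}\label{le:intrinsic}
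(a) In any model, the deficient edges are exactly the nontrivial linear splits such that neither side factors along any set.

(b) In a trivalent model, the unsaturated internal edges are exactly the nontrivial linear splits that no linear split crosses.
\end{lemma}

Label each edge of $\T^*$ by its rank $r_A$. Label each hidden node $v$ that took no part in a contraction by $\min\{k_v,g(r_{A_1},\dots,r_{A_p})\}$, where $A_1,\dots,A_p$ are all its branches.

\begin{theorem}\label{th:equiv}
Two trivalent models on the same observed variables are equivalent if and only if they have the same labelled tree $\T^*$. The same holds for two regular models of any degree.
\end{theorem}

Now consider estimators that map $m$ i.i.d.\ samples to a set of splits. Every distribution belongs to some model on every tree, so guarantees can only hold for almost all parameters. Call an estimator \emph{sound} if, for every trivalent model and almost all its parameters, the probability of reporting a split outside $\T$ tends to zero as $m\to\infty$.

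\begin{theorem}\label{th:limit}
(a) There is an estimator that, for every trivalent model and almost all its parameters, almost surely returns $\T^*$ for all large $m$. There is also one that returns $\T^\flat$ in the same sense for every model. The latter recovers the whole topology of every regular model.

(b) For any sound estimator, any trivalent model and almost all its parameters, the probability of reporting a saturated edge tends to zero.
\end{theorem}

So \eqref{eq:sat} is the exact boundary of structure learning for trivalent trees when the numbers of hidden states are unknown.

\section{Building the Latent Tree}

{\bf Algorithm.} The estimators of Theorem~\ref{th:limit} search over all models. Algorithm~\ref{alg:tree} is an efficient alternative. Like the method of \cite{PT86}, it adds one leaf at a time. A new leaf can resolve relations that were ambiguous before, so the algorithm keeps every unrefuted split and forms a tree only at the end.

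\begin{algorithm}[ht]
\caption{BuildTree$(X_1,\dots,X_d)$}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Let $\mathcal F_3$ contain the three splits of $[3]$.
\FOR{$j=4,\dots,d$}
\STATE Form the candidates $\{j\}\,|\,[j-1]$ and, for each $A|B\in\mathcal F_{j-1}$, both $A\cup\{j\}\,|\,B$ and $A\,|\,B\cup\{j\}$.
\STATE Let $\mathcal F_j$ contain the candidates that no crossing candidate refutes at $P_{[j]}$.
\ENDFOR
\STATE Return the tree formed by the members of $\mathcal F_d$ that cross no other member.
\end{algorithmic}
\end{algorithm}

The large tensors are never formed. Each corner is compressed with random product functions, so the algorithm needs only moments $\mathbb E\prod_i f_i(X_i)$ with $0\le f_i\le1$ (see appendix \S\ref{app:alg} for the details and the proof).

\begin{theorem}\label{th:alg}
For every trivalent model and almost all its parameters, the following holds with probability one. Algorithm~\ref{alg:tree} returns a tree that contains every edge of $\T^\flat$ and only edges of $\T^*$. In particular, it returns $\T$ if the model is regular. It uses $\operatorname{poly}(d,K)$ moments and arithmetic operations, and $K$ is not an input.

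If the moments are estimated from $m$ samples, and singular values and values of $\beta$ below $m^{-1/4}$ are set to zero, then the output is the same for all large $m$.
\end{theorem}

{\bf Finite sample guarantee.} The required $m$ depends on the parameters. For worst case singular tables, learning the distribution is as hard as learning noisy parities \cite{MR06}. We therefore use a smoothed setting, as has been done for overcomplete hidden Markov models \cite{B19}. Call random parameters \emph{$\rho$-smooth} if the root distribution and the columns of the CPTs are independent, and each has density at most $\rho$ with respect to the uniform distribution on its simplex.

\begin{theorem}\label{th:samples}
For all $K$ and $\rho$ there are a constant $c$ and an algorithm with the following property. Take any model with at most $K$ states per node and no hidden node of degree two. Let its parameters be $\rho$-smooth, and let $0<\delta<1/2$. Using $(d/\delta)^c$ samples and time, the algorithm returns $\T^\flat$ with probability at least $1-\delta$ over the parameters and the samples. For trivalent models the same holds with $\T^*$ in place of $\T^\flat$.
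\end{theorem}

The proof is in appendix \S\ref{app:samples}. It places no restriction on the depth of the tree, and uses only marginals of $O(\log K)$ variables. Much smaller marginals carry no constraint individually: with binary leaves and $K$ states at every hidden node, any $\lfloor\log_2K\rfloor$ leaves can have any joint distribution.

\section{Conclusion}

When the numbers of hidden states are arbitrary and unknown, the recoverable part of a trivalent latent tree is exactly $\T^*$. Regular models of any degree lose nothing. Both results follow from a test that compares the column spaces of two unfoldings.

Three questions remain open. We have not classified the non-deficient edges of irregular models with nodes of degree four or more. We do not know whether edges that are neither deficient nor saturated can be found in time polynomial in $K$. Finally, the exponent in Theorem~\ref{th:samples} is not explicit, and its optimal value is unknown.

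\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Properties of the Model Variety}\label{app:prop}

For $C\subseteq[d]$, define $\phi_C$ and $\psi_C$ as in \eqref{eq:flow}, but with value $1$ at leaves outside $C$. These numbers increase with $C$. Let $A$ be the side of $e=uv$ that contains $u$. Contracting the matrices on $e$ and on that side gives a matrix $L_A$. Its rows are the states of $A$ and its columns are the states of $v$.

\begin{lemma}\label{le:rank}
The generic rank of $L_A$ is $\phi(A)$, and $r_A=\min\{\phi(A),\phi(A^c)\}$. For nonempty $C\subseteq A$ we have $r_C\ge\min\{\phi_C(A),\phi(A^c)\}$.
\end{lemma}

\begin{proof}
Let $F_A$ be the identity if $u$ is a leaf, and the Khatri--Rao product of the $L_{A_i}$ otherwise. Then $L_A=F_AM_e$, and $P$ unfolds as $F_AM_eF_{A^c}^\top$. By changing its last edge matrix, we can replace the columns of $L_{A_i}$ by any vectors in its column space. Choosing basis vectors in distinct combinations shows, by induction, that $F_A$ has generic rank $\min\{k_u,\psi(A)\}$. A generic $M_e$ of rank $k_e$ now gives the first two claims.

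Summing out $A\setminus C$ amounts to giving those leaves one state. The same computation gives rank $\min\{\phi_C(A),\phi(A^c)\}$ for the joint table of $C$ and $A^c$. This is at most $r_C$.
\end{proof}

\begin{lemma}\label{le:def}
(a) No side of a deficient edge factors.

(b) Let $Z$ be a subtree of hidden nodes with no deficient edge. Each edge of $Z$ has a side $A$ with $r_A=\prod r_B$, the product being over the branches $B\subseteq A$ of $Z$. The diameter of $Z$ is at most $2\log_2K$. In a trivalent model, the product of $r_B$ over all branches of $Z$ is at most $K^3$.

(c) In a regular model, every internal edge is deficient.
\end{lemma}

\begin{proof}
(a) Here $r_A=\phi(A^c)=k_e$. Suppose that $A=C\sqcup D$ and $r_A=r_Cr_D$. Then $r_C<k_e$, so Lemma~\ref{le:rank} gives $r_C\ge\phi_C(A)=\psi_C(A)$. The same holds for $D$. Induction using $\min\{k,xy\}\le\min\{k,x\}\min\{k,y\}$ gives $\psi(A)\le\psi_C(A)\psi_D(A)$. Hence $\psi(A)\le k_e$, a contradiction.

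(b) A non-deficient internal edge has a side with $r_A=\psi(A)\ge\prod_ir_{A_i}\ge r_A$. Direct the edge away from that side. Its rank is at least twice that of every other edge at its tail, so each node has at most one outgoing edge. All edges of $Z$ therefore point toward a single sink. The product formula follows by induction toward the sink. The diameter bound holds because ranks double along directed paths. In the trivalent case, the full product equals the product of the three ranks at the sink.

(c) A regular node of degree two has fewer states than both its neighbors. So the edges $e_i$ from a hidden node $u$ of $\T$ have $k_{e_i}=\min\{k_u,k_{w_i}\}$, where $w_i$ is the neighbor of $u$ before suppression. Assume inductively that $\phi(A_i)=k_{e_i}$. If some $k_{e_i}=k_u$, then $\psi(A)\ge2k_u$. Otherwise $\psi(A)=\prod_i k_{w_i}>k_u$ by regularity. In both cases $\psi(A)>k_e$, and so $\phi(A)=k_e$.
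\end{proof}

Part (a) of the next lemma is a set theoretic form of the reduction to stars in \cite{AR08,DK09}.

\begin{lemma}\label{le:eq}
(a) A tensor $Q$ lies in $V$ if and only if two conditions hold. First, $r_A(Q)\le k_e$ for each edge $e$ with side $A$. Second, at each hidden node $v$ of $\T$, the tensor $Q$ with one mode per branch has border rank at most $k_v$.

(b) Let $Z$ be a subtree of hidden nodes with branches $B_i$, and let $P\in V^\circ$. Then $V\cap\bigotimes_iS_{B_i}(P)$ is the variety of the model on $Z$ in which each $B_i$ is one leaf with $r_{B_i}$ states.
\end{lemma}

\begin{proof}
(a) The conditions are closed and hold for \eqref{eq:param}. Conversely, write $Q$ in hierarchical Tucker form on $\T$, with bond dimensions $r_A(Q)$ \cite{G10}. The core at $v$ is the tensor in the second condition, up to injective maps on its modes. It is therefore a limit of sums of $k_v$ product tensors. Substituting these sums gives tensors of the form \eqref{eq:param} that converge to $Q$.

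(b) If $S_{B_i}(Q)\subseteq S_{B_i}(P)$, then $Q$ is obtained from $P$ by a linear map on $E_{B_i^c}$. So $Q$ inherits from $P$ all the conditions in that branch and on the edge leading to it. Only the conditions inside $Z$ remain.
\end{proof}

\begin{lemma}\label{le:box}
In a trivalent model, let $A_1,\dots,A_4$ be the branches of an internal edge $e$, and let $P\in V^\circ$. Then $e$ is saturated if and only if $\bigotimes_iS_{A_i}(P)\subseteq V$.
\end{lemma}

\begin{proof}
Put $r_i=r_{A_i}\le a_i$. By Lemma~\ref{le:eq}(b), the inclusion says that the quartet variety fills the format $(r_1,\dots,r_4)$. This follows from saturation.

For the converse we may assume that $r_1<a_1$, by symmetry, since there is nothing to prove if all $r_i=a_i$. Let $A=A_1\cup A_2$. Lemma~\ref{le:rank} gives $r_1=\min\{a_1,a_2\phi(A^c)\}$ and the three symmetric formulas. So $r_1=a_2\phi(A^c)>r_A$, and $r_2=a_2$ because $a_2<a_1$. The inclusion gives $\min\{r_1r_2,r_3r_4\}\le r_A$, hence $r_3r_4\le r_A\le\phi(A)$. It follows that $r_3=a_3$, $r_4=a_4$ and $\phi(A^c)=a_3a_4$. Thus $r_1=a_2a_3a_4$. Every tensor of format $(a_1,\dots,a_4)$ has rank at most $r_1$ in its first mode, so it lies in the quartet variety.
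\end{proof}

\section{Guarantee for the Quartet Test}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{le:key}]
The space $S_{13}(P)\otimes S_{24}(P)$ is spanned by tensor products of two slices of $P$. So the hypothesis is a system of quadratic equations in $P$, and it holds on all of $S\otimes S'$.

For a matrix $M$, let $[M]$ be the tensor product of its column space and its row space. Take $P=M\otimes N$ with $M\in S$ and $N\in S'$. Then $S_{13}(P)\otimes S_{24}(P)=[M]\otimes[N]$. By hypothesis this space maps to zero in $(E_{12}/S)\otimes(E_{34}/S')$. Hence $[M]\subseteq S$ or $[N]\subseteq S'$. This holds for every pair, so by symmetry we may assume that $[M]\subseteq S$ for all $M\in S$. (Such spaces are the inner ideals of Jordan theory \cite{L75}.)

It follows that $S$ is spanned by matrices of rank one. If $x\otimes y$ and $x'\otimes y'$ are two of them, then $x\otimes y'\in S$. This is clear if $x,x'$ or $y,y'$ are parallel. Otherwise $x\otimes y'\in[x\otimes y+x'\otimes y']$. So $S$ is the tensor product of the span of the $x$ and the span of the $y$.
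\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
(a) Let $P\in V^\circ$ and $Q\in S_C(P)\otimes S_{C^c}(P)$. The line $P+tQ$ lies in $V$, so its rank along $A$ never exceeds $r_A(P)$. Thus $Q$ lies in the tangent space in \eqref{eq:refute}.

(b) The column spaces vary algebraically on $V^\circ$, so refutation is an open condition there. Suppose that it fails on all of $V^\circ$. Fix $P_0\in V^\circ$, and put $S=S_A(P_0)$ and $S'=S_{A^c}(P_0)$. Since $A$ is linear, $V^\circ$ meets $S\otimes S'$ in a dense open set. On that set $S_A(P)=S$ and $S_{A^c}(P)=S'$. Lemma~\ref{le:key}, applied to the corners, shows that $A$ or $A^c$ factors along $C$. This is a contradiction.

The last statement follows from Lemma~\ref{le:def}(a) and the linearity of edges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:cross}]
By Theorem~\ref{th:test}, each split has a side that factors along the other. These two sides share one corner. Number the corners so that the sides are $C_1\cup C_2$ and $C_1\cup C_3$. Put $U_i=S_{C_i}(P)$ and $U=\bigotimes_i U_i$. Let $W$ be the closure of $V^\circ\cap U$.

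For $Q\in V^\circ\cap U$ we have $S_{C_1\cup C_2}(Q)=U_1\otimes U_2$. By linearity, the orbit of $Q$ under $\GL(U_1\otimes U_2)$ lies in $V\cap U$. The orbit is irreducible and meets $V^\circ$, so it lies in $W$. Thus $W$ is invariant under $\GL(U_1\otimes U_2)$, and likewise under $\GL(U_1\otimes U_3)$.

We now use the commutator argument familiar from the universality of two-site gates \cite{D95}. The Lie algebra of the stabilizer of $W$ in $\GL(U_1\otimes U_2\otimes U_3)$ contains
\[
[X\otimes Y\otimes I,\ X'\otimes I\otimes Z]=[X,X']\otimes Y\otimes Z .
\]
So it contains $\mathfrak{sl}(U_1)\otimes\operatorname{End}(U_2\otimes U_3)$. Since $\dim U_1\ge2$, some traceless $X$ has $\operatorname{tr}X^2\ne0$. The brackets $[X\otimes F,X\otimes G]=X^2\otimes[F,G]$ then give $I\otimes\mathfrak{sl}(U_2\otimes U_3)$. The scalars are also present, so the stabilizer is the whole group.

The tensor $P$ has full rank in the fourth mode of $U$, so its orbit under this group is dense in $U$. Hence $U=W\subseteq V$. Finally, $S_D(P)\otimes S_{D^c}(P)\subseteq U$ for every union $D$ of corners.
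\end{proof}

\section{Recovery Conditions for Latent Trees}\label{app:cond}

\begin{proof}[Proof of Lemma~\ref{le:intrinsic}(a)]
Deficient edges have the stated properties. Conversely, let $A$ be a nontrivial linear split with no side that factors. By Theorem~\ref{th:test} it crosses no linear split, and hence no edge. If it is an edge, then it is deficient by Lemma~\ref{le:def}(b). Otherwise it divides the branches $B_i$ of some node $v$ into two groups, each with at least two members. We show that this is impossible.

Fix $P\in V^\circ$, and put $U_i=S_{B_i}(P)$ and $k=k_v$. By Lemma~\ref{le:eq}(b), $V\cap\bigotimes_i U_i$ is the variety $\sigma$ of tensors of border rank at most $k$. The split is linear for $\sigma$. Let $N$ and $N'$ be the products of the $\dim U_i$ over the two groups. Since $P\in\sigma\subseteq V$, we have $r_A=\min\{k,N,N'\}$. Neither side factors, so $k<N,N'$.

Take a generic point $\sum_{j=1}^k y_j\otimes z_j$ of $\sigma$, where $y_j\in\mathbb C^N$ and $z_j\in\mathbb C^{N'}$ are product vectors. Let $Y$ and $Z$ be their spans. Let $T_j$ and $T_j'$ be the tangent spaces at $y_j$ and $z_j$ to the cones of product vectors. By linearity and Terracini's lemma,
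\[
Y\otimes Z\subseteq\sum\nolimits_j\big(T_j\otimes z_j+y_j\otimes T_j'\big).
\]
If $\sum_j(u_j\otimes z_j+y_j\otimes w_j)\in Y\otimes Z$, then reducing modulo $Y$ gives $u_j\in Y$. Likewise $w_j\in Z$. Therefore
\[
k^2\le k(t+t'-1),\qquad t=\dim(T_j\cap Y),\quad t'=\dim(T_j'\cap Z).
\]

Put $\nu=\dim T_j=1+\sum(\dim U_i-1)$, with the sum over the first group. The other $k-1$ vectors are generic, so $\dim(T_j+Y)=\min\{N,\nu+k-1\}$. Hence $t=\max\{1,\nu+k-N\}$.

We have $\nu\le N/2+1$, with equality only for two factors of which one has dimension $2$. For factors of dimensions $a$ and $b$ this is the inequality $(a-2)(b-2)\ge0$, and merging factors strictly increases $\nu$. Since $N\ge k+1$, we get $t\le(k+1)/2$. The same bound holds for $t'$, so both are equalities.

Thus each group consists of two factors, one of dimension $2$. Exchanging these two factors of dimension $2$ is a symmetry of $\sigma$. It produces a linear split of $\sigma$ that crosses $A$. This contradicts Theorem~\ref{th:test} for the star model with variety $\sigma$, in which neither side of $A$ factors.
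\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:intrinsic}(b)]
In a trivalent tree, a split that crosses no edge is an edge. So it suffices to show that an internal edge $e$, with side $A=A_1\cup A_2$, is crossed by a linear split if and only if it is saturated. If it is saturated, then $A_1\cup A_3$ is linear by Lemma~\ref{le:box}.

Conversely, let a linear split $C$ cross $A$. Suppose that $C$ divides $A_1$. It also divides $A^c$, so it crosses $A_1$. By Lemma~\ref{le:cross}, both $C\cup A_1$ and $C\setminus A_1$ are linear. The first still crosses $A$ if $A_2\not\subseteq C$, and the second does if $A_2\subseteq C$. Replace $C$ accordingly, which changes it only inside $A_1$.

After treating all four branches in this way, the corners of $A$ and $C$ are $A_1,\dots,A_4$. Lemmas~\ref{le:cross} and~\ref{le:box} show that $e$ is saturated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equiv}]
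In either class, $V$ determines $\T^*$ by Lemma~\ref{le:intrinsic}. It clearly determines the edge labels. Secant varieties grow strictly until they fill their space. So, by Lemma~\ref{le:eq}, the label of a node is the largest border rank that tensors in $V$ have at that node. It too is determined by $V$.

Conversely, by Lemma~\ref{le:eq}(a), $V$ is defined by the bounds $r_A(Q)\le r_A$ on edges and the border rank bounds at nodes. At a labelled node, we may replace $k_v$ by the label.

Let $Z$ be a connected component of saturated edges. We claim that all conditions inside $Z$ follow from the rank bounds on its branches. For the edges of $Z$, this follows from Lemma~\ref{le:def}(b) and $r_{B\sqcup B'}(Q)\le r_B(Q)r_{B'}(Q)$. Then, at each edge of $Z$, the ranks of $Q$ on the four branches are at most $a_1,\dots,a_4$. Saturation gives the conditions at both its ends. This proves the claim. The remaining conditions depend only on the labelled tree.
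\end{proof}

Together with Lemma~\ref{le:eq}(b), the claim also shows the following.
\begin{equation}\label{eq:free}
\text{Every split that is a union of branches of a contracted node of $\T^*$ is linear.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
(a) For fixed numbers of observed states there are finitely many model varieties, because the conditions of Lemma~\ref{le:eq}(a) are vacuous for large $k_e$ and $k_v$. Among those within distance $m^{-1/4}$ of the empirical distribution, choose one of least dimension.

For almost all parameters, $P$ lies only in those listed varieties that contain $V$. The empirical error is almost surely $O(\sqrt{\log m/m})$, so eventually exactly these varieties qualify. They are irreducible, so $V$ is the only one of least dimension. Now apply Lemma~\ref{le:intrinsic}.

(b) Let $e=uv$ be saturated. Construct a trivalent model $\M'$ as follows. Replace $u$ and $v$ by two adjacent nodes with $k_uk_v$ states, one joining $A_1,A_3$ and the other joining $A_2,A_4$. At the start of the path to each $A_i$, insert a node with $k_u$ states for $i=1,2$ and $k_v$ states for $i=3,4$.

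Every distribution of $\M$ belongs to $\M'$: let both central nodes hold $(X_u,X_v)$, and let each inserted node hold the appropriate coordinate. Conversely, every tensor \eqref{eq:param} of $\M'$ lies in the product of the column spaces of four matrices $L_{A_i}$ of $\M$. These spaces have dimensions at most $a_i$, and the columns of $L_{A_i}$ can be chosen freely in them. By saturation, their product lies in $V$. So the models are equivalent, and their sets of distributions have the same dimension $D$.

Let $f:\Theta\to\mathbb R^{k_1\cdots k_d}$ be the parametrization of either model. For a Borel set $\mathcal N$, the set $f^{-1}(\mathcal N)$ is null if and only if $\mathcal N\cap f(\Theta)$ has zero $D$-dimensional Hausdorff measure. To see this, let $\Theta^\circ$ be the set of interior points where $f$ has rank $D$. It is open, dense and of full measure, and on it $f$ is locally a submersion onto a $D$-manifold. The rest of $f(\Theta)$ lies in the frontier of the semialgebraic set $f(\Theta^\circ)$, which has smaller dimension.

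Hence a Borel property of distributions that holds for almost all parameters of $\M'$ also holds for almost all parameters of $\M$. The split of $e$ is false in $\M'$. Apply this to the property that the probability of reporting that split tends to zero.
\end{proof}

\section{Guarantee for the Tree Building Algorithm}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
{\bf Correctness.} For almost all parameters, each $P_{[j]}$ is generic in $V_{[j]}$. If $\pi$ sums out a leaf $j\in A$ and $A\ne\{j\}$, then
\[
S_{A\setminus\{j\}}(\pi Q)\otimes S_{A^c}(\pi Q)\subseteq\pi\big(S_A(Q)\otimes S_{A^c}(Q)\big).
\]
So linear splits restrict to linear splits. By induction and Theorem~\ref{th:test}, every linear split of $V_{[j]}$ is a candidate and belongs to $\mathcal F_j$. In particular, the deficient edges of the restricted model are candidates. Hence no member of $\mathcal F_j$ crosses one of them.

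It follows that all edges of $\T^\flat$ are returned. A returned split crosses no linear split. It is therefore an edge, and it is unsaturated by Lemma~\ref{le:intrinsic}(b).

{\bf Number and size of the tests.} A member of $\mathcal F_j$ crosses no edge of the tree $\T^\flat$ of the restricted model. So it is a union of branches of one node of that tree. By Lemma~\ref{le:def}(b), each node has at most $K^3$ such unions, and each has rank at most $K^3$. Thus $|\mathcal F_j|\le dK^3$.

The slices of $P_{[j]}$ along leaf $j$ lie in $V_{[j-1]}$, so candidates have rank at most $K^4$. Corners have rank at most $K^8$, by the inequality $r_1\le r_{12}r_{13}$ for $4$th order tensors \cite{CHLW14}. (The space $S_{12}$ is spanned by $r_{12}$ slices $P(\cdot,\cdot,x_3,x_4)$, each of rank at most $r_{13}$.)

{\bf Compression.} For a corner $D$, draw functions $f_1,f_2,\dots$ of $X_D$ and $f_1',f_2',\dots$ of the remaining variables. Each is a product of functions of single variables, with independent uniform values in $[0,1]$. Product functions span all functions. So the $t\times t$ matrix $(\mathbb E f_af_b')$ has rank $\min\{t,r_D\}$ with probability one.

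Increase $t$ until this matrix is singular. This finds $r_D$, and the first $r_D$ functions map $S_D$ isomorphically onto its image. Condition \eqref{eq:refute} is unchanged by restricting each corner to $S_D$ and applying an isomorphism. Each test can therefore be run on a tensor of $\operatorname{poly}(K)$ moments.

{\bf Samples.} Fix the parameters and the random functions. The exact run uses finitely many moments. Their estimates almost surely have error $O(\sqrt{\log m/m})$. The same bound holds for the singular values and, once the ranks are correct, for the projectors and $\beta$. So all thresholded decisions are eventually correct.
\end{proof}

\section{Finite Sample Guarantee}\label{app:samples}

Let $\R$ be the target tree, either $\T^\flat$ or $\T^*$. Let $\R_J$ be the target tree of the model restricted to $J$. Distances count edges of $\T$. The proof follows the short quartet approach of \cite{ESSW99}, except that each quartet is resolved with the help of a few more leaves.

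\subsection{Small Sets of Leaves Suffice}

\begin{lemma}\label{le:local}
(a) A quartet resolved by $\R_J$ is resolved in the same way by $\R$.

(b) If an edge $e$ of $\R$ resolves a quartet $q$, then so does $\R_J$ for some $J\supseteq q$. One can take $|J|=O(\log K)$, with all added leaves within distance $K+1+\log_2d$ of $e$.
\end{lemma}

\begin{proof}
(a) First let $\R=\T^\flat$. A deficient edge of the restricted model is a path in $\T$. Its least capacity $\kappa=\min k_e$ is smaller than $\psi_J$ at both ends. Walk along the path from either end. The first edge has $\psi>\kappa$ and $\phi\ge\kappa$. By induction, each later edge has $\psi\ge2\kappa$ and $\phi\ge\kappa$. So an edge of the path with $k_e=\kappa$ is deficient in $\T$.

Now let $\R=\T^*$. The resolution agrees with $\T$. If $\T^*$ left the quartet unresolved, its leaves would lie in four branches of a contracted node. By \eqref{eq:free}, some linear split would pair them differently. Its restriction to $J$ would be a linear split crossing an edge of $\R_J$, contrary to Lemma~\ref{le:intrinsic}(b).

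(b) Let $B_1,\dots,B_p$ be some branches of a node $u$, with $\prod_i\phi(B_i)\ge t\ge2$. We claim that $\prod_i\phi_C(B_i)\ge t$ for a set $C$ of at most $2\log_2t-1$ of their leaves, all within distance $t+\log_2d$ of $u$.

If $t=2$, or the family is a single leaf, take a nearest leaf. Otherwise, if $p=1$, first replace $B_1$ by the branches inside it at the next node. Divide the family into two nonempty parts, with products $a\le b$. Put $t_1=\min\{a,\lceil\sqrt t\,\rceil\}$ and $t_2=\lceil t/t_1\rceil$. Then $2\le t_1,t_2<t$ and $t_2\le b$. Also
\[
t\le t_1t_2\le t+t_1-1\le\sqrt2\,t\qquad(t\ge3).
\]
Induction on $t$, applied to the two parts, gives at most $2\log_2(t_1t_2)-2\le2\log_2t-1$ leaves. This proves the claim.

For $\T^\flat$, use $t=k_e+1$ at each end of $e$, with the branches on that side. The construction uses at least two branches at each end, so $e$ is a deficient edge of the restricted model. For $\T^*$, use $t=a_i$ on each $A_i$. Then $e$ has the same quartet model after restriction.
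\end{proof}

\subsection{Proof of Theorem~\ref{th:samples}}

Put $\lambda=\log(d/\delta)$. All constants below depend only on $K$ and $\rho$. There are constantly many failure events, and we choose the constants so that their probabilities sum to at most $\delta$. By Hoeffding's inequality, $e^{O(\lambda)}$ samples estimate all marginals of bounded size to any prescribed accuracy $e^{-O(\lambda)}$.

{\bf Nonzero polynomials are not too small.} Let $F$ be a homogeneous integer polynomial of degree $q\ge1$ that does not vanish on $V_J$. Suppose that $J$ spans a subtree with $t\ge1$ edges. We claim that
\begin{equation}\label{eq:small}
\Pr\{|F(P_J)|\le\eta\}\le c_0^{\,t}\,\eta^{1/(2q)} .
\end{equation}

The marginal $P_J$ is determined by the tables in the subtree and the distribution of its top node. Unless that node is the root, its distribution is a mixture of the columns of its own table. The weights depend only on higher tables, and one weight is at least $1/K$. Conditioning on the weights and the other columns shows that this distribution has bounded density. It is independent of the tables in the subtree.

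So $F(P_J)$ is a nonzero integer polynomial in $O(t)$ free coordinates in $[0,1]$, whose joint density is $e^{O(t)}$. It has degree at most $q$ in each coordinate.

For any complex $z$ we have $\int_0^1|x-z|^{-1/2}dx\le3$. By H\"older's inequality, a polynomial $p$ of degree at most $q$ with leading coefficient $b$ satisfies $\int_0^1|p|^{-1/(2q)}\le3|b|^{-1/(2q)}$. Integrate one coordinate at a time. The last leading coefficient is a nonzero integer, so $\mathbb E|F(P_J)|^{-1/(2q)}\le c_0^{\,t}$. Markov's inequality gives \eqref{eq:small}.

{\bf Finding nearby leaves.} Let $\gamma_{ij}$ be the covariance of the indicators of $X_i=1$ and $X_j=1$. After homogenization, \eqref{eq:small} applies to it with $q=2$.

On the other hand, $|\gamma_{ij}|$ is at most the product of the Dobrushin coefficients of the tables on the path from $i$ to $j$. (The coefficient of a table is the largest total variation distance between two of its columns.) With probability at least $1/2$, all columns of a table have first entry at least $1/(2\rho K^2)$. So each coefficient has mean at most $\theta=1-1/(4\rho K^2)$. By independence, $\mathbb E|\gamma_{ij}|\le\theta^t$ at distance $t$.

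Union bounds now give the following. For every constant $c_1$ there are $c_2$ and $c_3$ such that the graph
\[
G(c_1)=\{ij:\ |\widehat\gamma_{ij}|\ge e^{-c_2\lambda}\}
\]
contains every pair at distance at most $c_1\lambda$, and no pair at distance above $c_3\lambda$.

{\bf Certifying short quartets.} Let $s=O(\log K)$ be the size bound in Lemma~\ref{le:local}(b). There are finitely many model varieties on at most $s$ leaves with at most $K$ states. Each is defined over $\mathbb Q$. Fix homogeneous integer equations for all of them. This list depends only on $K$.

Consider the sets $J$ with $4\le|J|\le s$ and diameter at most $c_3\lambda$. By \eqref{eq:small} and a union bound, for all these $J$, each listed polynomial either vanishes on $V_J$ or has absolute value at least $e^{-O(\lambda)}$ at $P_J$. The samples distinguish the two cases. So for each clique $J$ of $G(c_1)$ with $4\le|J|\le s$, we learn which listed varieties contain $V_J$. This determines $V_J$, and hence $\R_J$ by Lemma~\ref{le:intrinsic}.

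Call a resolved quartet \emph{certified} if one of these trees displays it. By Lemma~\ref{le:local}, $\R$ displays all certified quartets. Given any constant $c_4$, we can choose $c_1$ so that all quartets of diameter at most $c_4\lambda$ that $\R$ resolves are certified.

{\bf Assembling the tree.} Every node is within distance $1+\log_2d$ of a leaf. So $G(c')$ is connected for a suitable absolute constant $c'$. Its edges join leaves at distance at most $\ell=O(\lambda)$. Order the leaves so that each prefix $J$ is connected in $G(c')$. Then any edge of $\T$ that separates $J$ lies on a path of length at most $\ell$ between two leaves of $J$.

Let $\R|J$ be the subtree of $\R$ spanned by $J$, with nodes of degree two suppressed. Take adjacent internal nodes $x$ and $y$ of $\R|J$, and two further directions at each. The edges of $\R$ between $x$ and $y$ lie on one path of length at most $\ell$. Each node of $\R$ stands for a subtree of diameter at most $2\log_2K$, by Lemma~\ref{le:def}(b). Each of the four directions has a leaf of $J$ within distance $\ell$ of its start. So some quartet in these directions has diameter at most $3\ell+4\log_2K$. Choose $c_4$ so that all such quartets are certified.

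Start with three leaves, and insert each new leaf $z$ into $\R|J$. Its true position $p$ is an edge or an internal node. Call a position \emph{consistent} if attaching $z$ there displays all certified quartets in $J\cup\{z\}$. The position $p$ is consistent.

Let $p'$ be any other position, except an edge incident to $p$ when $p$ is a node. The path from $p$ to $p'$ reaches a first internal node $w\ne p$. There is a certified quartet $\{\{z,a\},\{b,c\}\}$ with $a$ behind $p$, and with $b$ and $c$ in two further directions at $w$. If $p'\ne w$, we take $b$ in the direction of $p'$. Attaching $z$ at $p'$ does not display this quartet, so $p'$ is inconsistent.

Thus $p$ is the unique consistent node if there is one, and the unique consistent edge otherwise. Inserting all leaves gives $\R$. There are at most $d^s$ local problems, so the total time is $(d/\delta)^{O(1)}$. \qed

\end{document}
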